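# On the Threshold for Perpetual Underestimation: Matching Regret Bounds for Laissez-Faire Hiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when laissez-faire fails in the hiring model of Komiyama and Noda, where myopic firms learn a separate linear skill predictor for each group. For any dimension, any number of possibly asymmetric groups, and any group sizes, expected regret over $N$ rounds is $\sum_g\pi_g\min\{N,T_g\}$ up to polylogarithmic factors. Here $\pi_g$ is the efficient hiring share of group $g$, and the waiting time $T_g$ is an explicit exponential in the sizes of the other groups. For two groups, we find the threshold for perpetual underestimation and the exact asymptotics of its probability. The threshold depends on the number of competitors rather than on the population ratio. We also improve the regret guarantee of the hybrid subsidy mechanism from $\tilde O(\sqrt N)$ to $\tilde O(1)$, without assuming symmetry.

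## 1 Introduction

*Statistical discrimination* is unequal treatment that results from inference rather than prejudice (Phelps, 1972; Arrow, 1973). One of its causes is a shortage of data that reproduces itself. Firms learn about a group by hiring its members, so a group that is underestimated may never get the chance to correct the estimate.

Komiyama and Noda (2024), henceforth KN, formalize this *perpetual underestimation* with a linear contextual bandit. In each of $N$ rounds, a firm sees $K_g$ candidates from each group $g$ and hires one of them. For two symmetric groups, KN prove three central results, which we number as in the arXiv version.

- Laissez-faire has $\tilde O(\sqrt N)$ regret if $K_1=K_2=1$ (their Theorem 1).
- It has $\tilde\Omega(N)$ regret if characteristics are one-dimensional, $K_2=1$, and $K_1>\log_2N$, with $K_1$ treated as polylogarithmic (their Theorem 2).
- A temporary subsidy, the *hybrid mechanism*, has $\tilde O(\sqrt N)$ regret and costs $\tilde O(1)$ (their Theorem 5).

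KN conjecture that the first result extends to larger balanced populations and that the second holds under weaker assumptions. They leave the performance of the hybrid mechanism with asymmetric groups open.

This paper replaces the two laissez-faire results with one formula that is both an upper and a lower bound, up to polylogarithmic factors (Theorem 1). It holds in every dimension, for any number of groups, and uniformly over group sizes. For two symmetric groups of polylogarithmic sizes $K_1\ge K_2$, regret is of order

$$\min\{N,\nu^{-K_1}\},$$

where $\nu$ is the probability that a candidate's expected skill is negative. Regret is thus polylogarithmic for every fixed population, however unbalanced. It passes through every power of $N$ as $K_1$ grows, and it becomes nearly linear at $K_1=\log N/\log(1/\nu)$, even if $K_2=K_1$.

We then compute the probability of perpetual underestimation (Theorem 3). KN bound it below by an inverse polylogarithm. We give a necessary and sufficient condition for such a bound and, above the threshold, an asymptotically exact formula.

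Finally, we show that the hybrid mechanism has polylogarithmic regret in markets of polylogarithmic size, including asymmetric ones. Its budget is polylogarithmic in the market size as well as the horizon (Theorem 4).

## 2 Related Literature

**Statistical Discrimination.** KN is the closest work. We use their model and their hybrid mechanism, and our lower bound starts from their observation that an estimate near zero can exclude a group. Lepage (2020) and Baek and Makhdoumi (2023) obtain persistent discrimination from learning by hiring in other models.

**Social Learning.** Banihashem et al. (2023) give tight bounds on learning failures of myopic agents without contexts. Slivkins et al. (2025) characterize the asymptotic success of the greedy algorithm for general reward structures. In our model every fixed market eventually learns, and the question is how long this takes. Kannan et al. (2017) study subsidies based on confidence intervals.

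**Multi-armed Bandit.** Laissez-faire is the greedy algorithm. Bastani et al. (2021) prove that it has logarithmic regret for two arms with a shared, diverse context. Kim and Oh (2024) prove polylogarithmic regret when all arms share one parameter, in which case no group can be left unlearned. With a separate parameter and context for each arm, Kannan et al. (2018) and Sivakumar et al. (2020) prove $\tilde O(\sqrt N)$ regret after a sufficiently long warm start. Kannan et al. (2018) also construct instances on which a short warm start fails. These papers allow context distributions that we do not consider, but they do not determine how failure depends on group sizes.

Several of our tools come from this literature. From Kannan et al. (2018) we take the device of conditioning on the competing arms, and the comparison between the probabilities of being best and of being chosen. KN's proportionality lemma is a similar comparison. The margin argument that makes regret quadratic in the estimation error follows Goldenshluger and Zeevi (2013). Song and Zhou (2022) obtain logarithmic regret in a shared-context model by switching from optimism to greedy choice, which parallels Theorem 4.

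## 3 Model

**Basic Setting.** There is a finite set $G$ of at least two groups. In each round $n=1,\dots,N$, where $N\ge2$, a new firm meets $K_g\ge1$ new candidates from each group $g$. Let $K=\sum_gK_g$. Candidate $i$ has a group $g(i)$, characteristics $x_i\in\mathbb R^d$, and skill

$$y_i=q_i+\epsilon_i,\qquad q_i=x_i'\theta_{g(i)},\qquad \epsilon_i\sim\mathcal N(0,\sigma_\epsilon^2).$$

The firm observes groups and characteristics and hires one candidate $\iota(n)$, whose skill then becomes public. All characteristics and noise terms are independent. Before round 1, firms receive $m_g$ independent observations $(x,y)$ from each group $g$. We maintain two assumptions.

**Assumption 1 (Normal Characteristics).** In group $g$, $x_i\sim\mathcal N(\mu_g,\sigma_g^2I_d)$ with $\sigma_g>0$.

**Assumption 2 (Nondegeneracy).** We have $\sigma_\epsilon>0$, and $0<\|\theta_g\|\le S$ and $m_g\ge1$ for every $g$.

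Groups are *symmetric* if $(\mu_g,\sigma_g,\theta_g)$ does not depend on $g$. We impose symmetry only where stated.

**Prediction.** Firms run a ridge regression for each group with a fixed $\lambda>0$:

$$\bar V_g(n)=\lambda I_d+\sum xx',\qquad \hat\theta_g(n)=\bar V_g(n)^{-1}\sum xy.$$

The sums range over the group-$g$ observations available before round $n$. A candidate's estimated skill is $\hat q_i=x_i'\hat\theta_{g(i)}(n)$. Almost surely, no $\hat\theta_g(n)$ is zero.

**Mechanism.** An *index policy* offers a subsidy $s_i\ge0$ that depends only on past data, $g(i)$, and $x_i$. The firm hires a candidate with the largest index $J_i=\hat q_i+s_i$. *Laissez-faire* (LF) sets every $s_i$ to zero.

**Regret and Budget.** Let $i^*(n)$ maximize $q_i$ in round $n$. We define

$$\mathrm{Reg}(N)=\sum_{n=1}^N\big(q_{i^*(n)}-q_{\iota(n)}\big),\qquad \mathrm{Sub}(N)=\sum_{n=1}^Ns_{\iota(n)}.$$

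**Notation.** Put $\ell=\log(NK)$. Positive constants $c,C$ may change from line to line. They may depend on all parameters *except* $N$ and the sizes $K_g$. Since $\ell\ge\log4>1$, constants can be absorbed into powers of $\ell$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide such powers. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\|v\|_A=\sqrt{v'Av}$.

## 4 Laissez-Faire

### 4.1 Hiring Shares and Waiting Times

Two quantities describe the position of a group in the market.

**Definition 1 (Hiring Share and Waiting Time).** Let $\nu_g=\Phi\big(-\mu_g'\theta_g/(\sigma_g\|\theta_g\|)\big)$ be the probability that $q_i\le0$ in group $g$. The *hiring share* and the *waiting time* of $g$ are

$$\pi_g=\mathbb P[g(i^*(n))=g],\qquad T_g=\prod_{h\ne g}\nu_h^{-K_h}.$$

Thus $T_g$ is the expected time until a round in which every candidate outside $g$ has negative expected skill. If $\hat\theta_g$ is almost zero, all members of $g$ receive almost zero estimated skill, and the group must wait for such a round.

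### 4.2 Matching Regret Bounds

**Theorem 1 (Regret of Laissez-Faire).** Let $\Lambda_N=\sum_{g\in G}\pi_g\min\{N,T_g\}$. For every $N\ge2$ and all group sizes,

$$\ell^{-C}\Lambda_N\;\le\;1+\mathbb E[\mathrm{Reg}^{\mathrm{LF}}(N)]\;\le\;C\ell^{9}\Lambda_N.$$

**Proof.** See Appendix B.1.

To see the idea, call a group *established* once it has been hired polylogarithmically many times, and *new* before that. Established groups are estimated accurately. While $g$ is new, some new group is hired with probability at least $c\min\{1/N,1/T_g\}$ per round whenever $T_g\le N$, and in fact at least $c/T_g$. Since there are few such hires in total, $g$ remains new for $\tilde O(\min\{N,T_g\})$ rounds. It has the best candidate in a fraction $\pi_g$ of them. Conversely, a small initial estimate excludes $g$ for about this long. The main difficulty in the lower bound is that its competitors may themselves be new and badly estimated.

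**Corollary 2 (Two Symmetric Groups).** Suppose that there are two symmetric groups, $\nu=\nu_1=\nu_2$, and $K_2\le K_1\le(\log N)^{O(1)}$. Then

$$1+\mathbb E[\mathrm{Reg}^{\mathrm{LF}}(N)]=\tilde\Theta\big(\min\{N,\nu^{-K_1}\}\big).$$

In particular, $K_1=\lceil\kappa\log N\rceil$ with $\kappa>0$ gives regret $\tilde\Theta(N^{\min\{1,\kappa\log(1/\nu)\}})$. Regret is $\tilde\Omega(N)$ if and only if $K_1\ge\log N/\log(1/\nu)-O(\log\log N)$.

**Proof.** Substitute $\pi_g=K_g/K$ and $T_g=\nu^{-(K-K_g)}$ in Theorem 1. ∎

This settles both of KN's conjectures on laissez-faire. Balanced populations of fixed size have sublinear regret, but so do unbalanced ones, and balance does not protect a market of logarithmic size. The restrictions $d=1$ and $K_2=1$ can be removed from their failure theorem. The condition on $K_1$ can be relaxed to the one in Corollary 2 and no further.

*Remark 1.* KN write their proof for $\mu\theta>0$, where $\nu<1/2$ and our threshold lies below $\log_2N$. The sign matters. If $\mu\theta<0$ and $K_1=\lfloor\log_2N\rfloor+1$, regret is $\tilde\Theta(N^{\log_2(1/\nu)})$, which is sublinear.

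### 4.3 Perpetual Underestimation

Now let $G=\{1,2\}$, without symmetry. Group 2 is *perpetually underestimated* if laissez-faire hires none of its members in rounds $1,\dots,N$. Let $P_N$ be the probability of this event. Define

$$K^*=\frac{\log N}{\log(1/\nu_1)},\qquad F_g(r)=\mathbb P\big[\|\hat\theta_g(1)\|\le r\big],\qquad \Psi(s)=\Phi\!\left(\frac{s-\mu_1'\theta_1}{\sigma_1\|\theta_1\|}\right)^{K_1}.$$

The function $F_g$ depends only on the law of the initial sample. The function $\Psi$ is the distribution function of the best expected skill in group 1.

**Theorem 3 (Probability of Perpetual Underestimation).** Let $N\to\infty$, and let the group sizes depend on $N$ with $K\le N$.

(a) We have $P_N\le Ce^{-cN/T_2}+C/N$. Moreover, $P_N=\tilde\Omega(1)$ if and only if $N/T_2=O(\log\log N)$.

(b) If $K_2=N^{o(1)}$ and $(K_1-K^*)/\log\log N\to\infty$, then

$$P_N=(1+o(1))\,F_2(r_N),\qquad r_N=\inf_{1<j<N}\frac{\Psi^{-1}(j/N)}{\sigma_2\sqrt{2\log(jK_2)}},$$

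where $j$ ranges over real numbers.

(c) Let $K_2=N^{o(1)}$ and $K_1/\log N\to\kappa\in(1/\log(1/\nu_1),\infty)$. Put

$$\gamma=\min_{0<u<1}\frac{\mu_1'\theta_1+\sigma_1\|\theta_1\|\,\Phi^{-1}(e^{-(1-u)/\kappa})}{\sigma_2\sqrt{2u}}.$$

With the constant $A_2>0$ of Lemma 7,

$$P_N\sim A_2\left(\frac{\gamma^2}{\log N}\right)^{\min\{d,m_2\}/2}\times\begin{cases}1&\text{if }m_2\ne d,\\ \frac12\log\log N&\text{if }m_2=d.\end{cases}$$

If instead $K_1=N^{\alpha+o(1)}$ with $\alpha>0$, then $P_N\to F_2(\sqrt\alpha\,\sigma_1\|\theta_1\|/\sigma_2)>0$.

**Proof.** See Appendix B.2.

The radius $r_N$ has a simple interpretation. In the $j$ weakest rounds of group 1, its best candidate has expected skill at most about $\Psi^{-1}(j/N)$. Group 2 sends $jK_2$ candidates to those rounds. The best of them has estimated skill about $\sigma_2\|\hat\theta_2\|\sqrt{2\log(jK_2)}$. Group 2 stays excluded when it loses this comparison for every $j$.

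*Remark 2.* The formulas in part (c) do not involve $K_2$. For a given initial sample size, a group that is as large as its logarithmic-size rival is asymptotically as likely to be excluded as a group with one candidate per round. The initial sample does matter: each observation, up to the $d$-th, changes the power of $\log N$.

## 5 The Hybrid Mechanism

We recall KN's mechanism with confidence level $1/N$. Let

$$\beta_g(n)=\sigma_\epsilon\sqrt{\max\{d,2\}\log\!\big(N\det(\bar V_g(n)/\lambda)^{1/2}\big)}+\sqrt\lambda S,\qquad w_i=\beta_{g(i)}(n)\,\|x_i\|_{\bar V_{g(i)}(n)^{-1}}.$$

KN have $d$ in place of $\max\{d,2\}$. The change affects only $d=1$, where it lets us apply Lemma 5.

**Definition 2 (Hybrid Mechanism).** For a fixed $a>0$, the *hybrid mechanism* (H) pays $s_i=w_i$ if $w_i>a\|\hat\theta_{g(i)}(n)\|$, and $s_i=0$ otherwise.

**Theorem 4 (Regret and Budget of the Hybrid Mechanism).** For every $N\ge2$ and all group sizes,

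$$\mathbb E[\mathrm{Reg}^{\mathrm H}(N)]\le\ell^{9}e^{C\sqrt{\log K}},\qquad \mathbb E[\mathrm{Sub}^{\mathrm H}(N)]\le C\ell^4.$$

**Proof.** See Appendix B.3.

Regret is therefore polylogarithmic when $K$ is, and it is $N^{o(1)}$ whenever $K$ is polynomial in $N$. The proof in KN gives $\tilde O(K\sqrt N)$ regret and an $\tilde O(K)$ budget, for two symmetric groups.

The mechanism works because an estimate near zero triggers the subsidy. The waiting time $T_g$ is then replaced by $e^{C\sqrt{\log K}}/\pi_g$, which is close to the time needed for the group to produce a best candidate.

## 6 Conclusion

We have characterized the regret of laissez-faire in KN's one-stage hiring model up to polylogarithmic factors. An underestimated group waits for a time that is exponential in the number of its competitors. Small groups are affected first because they have the most competitors, but equal group sizes do not prevent the failure. The hybrid mechanism removes the exponential wait at polylogarithmic cost.

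Our bounds do not identify the logarithmic factors in regret, and these can matter at practical horizons. Determining them, and treating non-normal characteristics, remain open.

## Appendix A: Lemmas

The first lemma is the standard confidence bound for adaptively collected data.

**Lemma 5 (Abbasi-Yadkori et al., 2011, Theorem 2).** Fix an index policy, a group $g$, and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $n$,

$$\|\hat\theta_g(n)-\theta_g\|_{\bar V_g(n)}\le\sigma_\epsilon\sqrt{2\log\!\big(\det(\bar V_g(n)/\lambda)^{1/2}/\delta\big)}+\sqrt\lambda S.$$

We also use the elementary bound

$$\phi(z)/\Phi(z)\le1+\max\{-z,0\}.\tag{1}$$

The next lemma rests on a known Lipschitz property of Gaussian smoothing (see Bakry and Ledoux, 1996).

**Lemma 6 (Shifted Normal Tail).** Let $Z$ be standard normal and independent of a real random variable $U$. Let $H(s)=\mathbb P[Z>U+s]$. Then

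$$\big|\log(H(s)/H(0))\big|\le|s|\Big(1+|s|+\sqrt{2\log(1/H(0))}\Big).$$

**Proof.** The function $\phi\circ\Phi^{-1}$ is concave, so Jensen's inequality gives $-H'(s)=\mathbb E[\phi(-U-s)]\le\phi(\Phi^{-1}(H(s)))$. Hence $\Phi^{-1}\circ H$ is 1-Lipschitz. Now use (1) and $\Phi^{-1}(p)\ge-\sqrt{2\log(1/p)}$. ∎

**Lemma 7 (Small Initial Estimates).** The function $F_g$ is continuous. There is a constant $A_g\in(0,\infty)$ such that, as $r\downarrow0$,

$$F_g(r)\sim\begin{cases}A_g\,r^{\min\{d,m_g\}}&\text{if }m_g\ne d,\\ A_g\,r^d\log(1/r)&\text{if }m_g=d.\end{cases}$$

**Proof.** Drop the subscript $g$. Let $X\in\mathbb R^{m\times d}$ and $y\in\mathbb R^m$ be the initial data. Given $X$, the estimate is a nonconstant normal vector, so its norm has no atoms. This proves continuity.

Let $\varphi$ be the density of $\mathcal N(0,\sigma_\epsilon^2I_m)$. For a unit vector $u\in\mathbb R^m$, put

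$$\zeta_u=\|(X'X+\lambda I)^{-1}X'u\|,\qquad \Gamma(t,u,s)=\mathbb E\big[\varphi(tu-X\theta)\mathbf 1\{\zeta_u\le s\}\big].$$

In polar coordinates $y=tu$,

$$F(r)=\int_{\|u\|=1}\int_0^\infty t^{m-1}\Gamma(t,u,r/t)\,dt\,du.\tag{2}$$

The vector $z=X'u$ is normal with covariance $\sigma^2I_d$ and a mean bounded uniformly in $u$. Denote its density by $f_u$. It is independent of $X_\perp=X-uz'$. With $W=X_\perp'X_\perp+\lambda I$, the Sherman–Morrison formula gives

$$\zeta_u=\frac{\|W^{-1}z\|}{1+z'W^{-1}z}.$$

So $\zeta_u\le s$ implies $\|z\|>1/(2s)$ or $\|W^{-1}z\|\le2s$. The second condition defines an ellipsoid of volume $v_d(2s)^d\det W$, where $v_d$ is the volume of the unit ball. Also,

$$\varphi(tu-X\theta)\le Ce^{-(t-z'\theta)^2/(2\sigma_\epsilon^2)}\le C(1+t)^{-m-1}(1+\|z\|)^{m+1}.$$

The function $(1+\|z\|)^{m+1}f_u(z)$ is bounded and has Gaussian tails, and $\mathbb E[\det W]\le C$. Therefore

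$$\Gamma(t,u,s)\le C(1+t)^{-m-1}\min\{1,s^d\}.\tag{3}$$

As $s\to0$, the region $\|z\|>1/(2s)$ contributes $o(s^d)$. In the other region, substitute $z=sWb$. Then $\|b\|\le2$, and $\zeta_u\le s$ becomes $\|b\|\le1+s^2b'Wb$. By dominated convergence, as $s\to0$ and $\tilde t\to t$,

$$s^{-d}\Gamma(\tilde t,u,s)\to\Gamma_0(t,u):=v_df_u(0)\,\mathbb E[\varphi(tu-X_\perp\theta)\det W]>0.$$

We now take limits in (2), using (3) for domination.

- If $m>d$, then $F(r)/r^d\to A=\iint t^{m-d-1}\Gamma_0(t,u)\,dt\,du$.
- If $m<d$, the substitution $t=r/s$ gives $F(r)/r^m\to A=\iint s^{-m-1}\Gamma(0,u,s)\,ds\,du$.
- If $m=d$, the ranges $t\le r$ and $t\ge1$ contribute $O(r^d)$. In between, substitute $t=r^p$ with $0<p<1$. This gives $F(r)/(r^d\log(1/r))\to A=\int\Gamma_0(0,u)\,du$. ∎

## Appendix B: Proofs

### B.0 Common Inequalities

Let $\mathbb P_n$ denote probability conditional on everything that happens before the candidates of round $n$ are drawn. We omit $n$ from the notation when it is clear.

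**Leads.** For a candidate $i$ of group $g$, put $\Delta_i=q_i-\max_{j\ne i}q_j$ and $H_g(s)=K_g\mathbb P[\Delta_i>s]$. Then $H_g(0)=\pi_g$. For $s\ge0$, $H_g(s)$ is the probability that some member of $g$ leads all other candidates by more than $s$.

With probability at least $1/2$, all competitors of $i$ have $q_j\le C\sqrt{\log K}$. Hence $\mathbb P[\Delta_i>0]\ge K^{-C}$, and Lemma 6 gives

$$|\log(H_g(s)/\pi_g)|\le C|s|\big(\sqrt{\log K}+|s|\big).\tag{4}$$

In particular, for $0\le s\le\ell^{-1/2}$,

$$H_g(s)\ge c\pi_g,\qquad H_g(-s)-H_g(s)\le Cs\sqrt\ell\,\pi_g.\tag{5}$$

**Estimation.** Write $x_i=\mu_{g(i)}+\sigma_{g(i)}\xi_i$. Choose $R=C\sqrt\ell$ so that $\mathbb P[\|\xi_i\|>R]\le(NK)^{-4}$, and let $L=\max_g(\|\mu_g\|+\sigma_gR)$. Let $\mathcal X_n$ be the event that $\|\xi_i\|\le R$ for all candidates of round $n$. Then $\mathbb P[\mathcal X_n^c]\le N^{-2}$.

A hire $i$ is *unassisted* if $\hat q_i>\max_{j\ne i}J_j$. Almost surely, every unsubsidized hire is unassisted. Let $\mathcal U_g(n)$ be the event of an unassisted hire from $g$ in round $n$, and let $N_g(n)$ count such hires before round $n$.

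Let $\mathcal G_n$ be the event that $\|\xi_i\|\le R$ for all workers drawn before round $n$, including the initial samples, and that for all $g$ and $n'\le n$,

$$\|\hat\theta_g(n')-\theta_g\|_{\bar V_g(n')}\le\beta_g(n'),\qquad \lambda_{\min}(\bar V_g(n'))\ge c\,\frac{1+N_g(n')}{\ell}.\tag{6}$$

These events decrease in $n$, and $\mathcal G_n$ is determined before round $n$. Put $\mathcal G=\mathcal G_{N+1}$.

**Lemma 8 (Learning from Unassisted Hires).** Under any index policy, $\mathbb P[\mathcal G^c]\le C/N$ for a suitable $c$ in (6). Moreover, for every unit vector $z$ and every $\delta>0$,

$$\mathbb P_n\big[\mathcal U_g(n),\ \|\xi_\iota\|\le R,\ |z'x_\iota|\le\delta\big]\le C\delta\sqrt\ell\;\mathbb P_n[\mathcal U_g(n)].\tag{7}$$

Both claims remain true if groups are deleted from the market, even if only one group is left.

**Proof.** Fix $i$ in group $g$, and condition on the past and on the other candidates. Then $i$ is hired unassisted exactly when $u'\xi_i>t$, where $u=\hat\theta_g/\|\hat\theta_g\|$ and $t\in[-\infty,\infty)$ is fixed.

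If $t\ge R$, this is incompatible with $\|\xi_i\|\le R$. If $t<R$, the density of $u'\xi_i$ conditional on $u'\xi_i>t$ is at most $1+R$, by (1). The component of $\xi_i$ orthogonal to $u$ remains an independent standard normal vector. The component of $z$ along $u$ or the one orthogonal to it has norm at least $1/\sqrt2$. Hence the conditional density of $z'\xi_i$ is at most $\sqrt2(1+R)$. Averaging, and summing over the disjoint events for different $i$, proves (7).

Choose $\delta=c/\sqrt\ell$ so that the factor in (7) is at most $1/4$. Let $a_n$ indicate $\mathcal U_g(n)$, and let $b_n\le a_n$ indicate the event on the left of (7). Since $\frac14e^{1/2}+\frac34e^{-1/2}<1$, the process $\exp\sum_{n'<n}(b_{n'}-a_{n'}/2)$ is a supermartingale.

Apply the maximal inequality, with a union bound over a $\delta/(2L)$-net of the unit sphere of size at most $(C\ell)^d$. With probability at least $1-1/N$, we get $\sum_{n'<n}b_{n'}\le N_g(n)/2+C\ell$ for every $n$ and every net point. If also $\|\xi_i\|\le R$ for all workers, then every unit vector $z$ satisfies

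$$z'\bar V_g(n)z\ge\lambda+\frac{\delta^2}{4}\max\{N_g(n)/2-C\ell,\,0\}\ge c\,\frac{1+N_g(n)}{\ell}.$$

The first inequality in (6) follows from Lemma 5 with failure probability $1/N$. ∎

On $\mathcal G_n$ we have $\log\det(\bar V_g/\lambda)\le C\ell$, so $\beta_g\le C\sqrt\ell$, and Cauchy–Schwarz gives $|\hat q_i-q_i|\le w_i$. Put $e_g=e_g(n)=C\ell^{3/2}/\sqrt{1+N_g(n)}$. By (6),

$$\|\hat\theta_g-\theta_g\|\le e_g\ \text{ on }\mathcal G_n,\qquad |\hat q_i-q_i|\le w_i\le e_{g(i)}\ \text{ on }\mathcal G_n\cap\mathcal X_n.\tag{8}$$

**Established Groups.** Let $\eta=\frac12\min\{1,a\}\min\{1,\min_g\|\theta_g\|\}$, where we set $a=1$ under laissez-faire. Choose $t_0=\lceil C\ell^5\rceil$ so that $N_g(n)\ge t_0$ implies $e_g\le\eta/\ell$. Group $g$ is *established* if $N_g(n)\ge t_0$ and *new* otherwise.

On $\mathcal G_n$, an established group has $\|\hat\theta_g\|\ge\|\theta_g\|/2$. By (8), it receives no hybrid subsidy on $\mathcal G_n\cap\mathcal X_n$.

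The function $(v,s)\mapsto\log\Phi((s-\mu_h'v)/(\sigma_h\|v\|))$ is Lipschitz on the set where $\|v-\theta_h\|\le\|\theta_h\|/2$ and $0\le s\le1$. So on $\mathcal G_n$, a candidate of an established group $h$ satisfies

$$\nu_he^{-C/\ell}\le\mathbb P_n[\hat q_i\le s]\le\nu_he^{C/\ell}\qquad(0\le s\le1/\ell).\tag{9}$$

The event $\mathcal G^c$ contributes at most $C\ell$ to expected regret and to expected subsidy. Indeed, let $\Xi$ be the largest $\|\xi_i\|$ among all workers. Under either mechanism, regret and subsidy per round are at most $C(\ell+\Xi^2)$. We have $\mathbb P[\mathcal G^c]\le C/N$, and Cauchy–Schwarz, applied to each worker, gives $\mathbb E[\Xi^2\mathbf 1\{\Xi>R\}]\le C/N$.

Let $\mathcal H_n$ be the event that the hire in round $n$ comes from a new group. Define

$$Y=\sum_{n\le N}\mathbb P[\mathcal G_n\cap\mathcal H_n],\qquad D_g=\sum_{n\le N}\mathbb P[\mathcal G_n,\ g\text{ is new in round }n].$$

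**Lemma 9 (Regret Decomposition).** Under laissez-faire and under the hybrid mechanism,

$$\mathbb E[\mathrm{Reg}(N)]\le C\ell^4\Big(\ell+Y+\sum_g\pi_gD_g\Big).$$

**Proof.** It suffices to count the regret of round $n$ on $\mathcal G_n\cap\mathcal X_n$, where it is at most $C\sqrt\ell$. Hires from new groups contribute at most $C\sqrt\ell\,Y$. The group of $i^*$ is independent of the past, so rounds in which that group is new contribute at most $C\sqrt\ell\sum_g\pi_gD_g$.

In any other round with positive regret, $\iota$ and $i^*$ belong to established groups, so $\hat q_\iota\ge\hat q_{i^*}$. Let $i\in\{\iota,i^*\}$ be the one whose group $g$ has the larger $e_g$. Then $|\Delta_i|\le q_{i^*}-q_\iota\le2e_g$. By (5), the conditional expected regret of this kind is at most

$$\sum_{g\text{ established}}2e_g\big(H_g(-2e_g)-H_g(2e_g)\big)\le C\ell^{7/2}\sum_{g\text{ established}}\frac{\pi_g}{1+N_g(n)}.\tag{10}$$

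Suppose that a member of an established group $g$ leads by more than $1/\ell$. On $\mathcal G_n\cap\mathcal X_n$, that candidate has the highest index among the established groups, so $\mathcal U_g(n)$ or $\mathcal H_n$ occurs almost surely. By (5), on $\mathcal G_n$,

$$c\pi_g\le\mathbb P_n[\mathcal U_g(n)]+\mathbb P_n[\mathcal H_n]+N^{-2}.$$

Insert this in (10), sum over $n$, and use $\sum_n\mathbf 1\{\mathcal U_g(n)\}/(1+N_g(n))\le1+\log N$. ∎

### B.1 Proof of Theorem 1

**Upper Bound.** Under laissez-faire all hires are unassisted, so $Y\le|G|t_0$. Always $D_g\le N$.

Suppose that $T_g\le N$. Then $K_h\le C\ell$ for all $h\ne g$. Consider a round in which $\mathcal G_n$ holds and $g$ is new. By (9), all candidates of established groups have $\hat q_i\le0$ with conditional probability at least $c/T_g$. Independently, a given member of $g$ has $\hat q_i>0$ with probability at least $\Phi(-\|\mu_g\|/\sigma_g)$, whatever the nonzero estimate $\hat\theta_g$. Thus

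$$\mathbb P_n[\mathcal H_n]\ge c/T_g.\tag{11}$$

Summing gives $D_g\le CT_gY$. In all cases, therefore, $D_g\le C\ell^5\min\{N,T_g\}$. Lemma 9 and $\Lambda_N\ge1$ give the upper bound.

**Lower Bound.** Since $\Lambda_N\le N$, we may assume that $N$ exceeds a large constant. Fix $g$. The *reduced market* runs laissez-faire on the same workers with group $g$ deleted. It is independent of group $g$, and it agrees with the actual market until $g$ is first hired. In Steps 1 and 2, all notation refers to the reduced market.

*Step 1: the competitors' estimates are not too small.* Let $b\in(0,1/\ell]$. Suppose that $\mathcal G_n\cap\mathcal X_n$ holds and that a member of a new group $h$ with characteristics $x$ is hired. Then $\|\bar V_h(n+1)\|\le C\ell^6$. Given the past and the current characteristics, the updated estimate is a fixed vector plus $\bar V_h(n+1)^{-1}x\,\epsilon$, where $\epsilon$ is the new noise term. Its norm is therefore below $b$ with probability at most $Cb\ell^6/\|x\|$.

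Use this bound when $\|x\|>\sqrt b$, and use (7) with $\delta=\sqrt b$ otherwise. On $\mathcal G_n$, the conditional probability that $\mathcal X_n$ holds and such a hire leaves an estimate of norm below $b$ is at most $C\sqrt b\,\ell^6\,\mathbb P_n[\mathcal U_h(n)]$. Each group is hired at most $t_0$ times while new, so these probabilities sum in expectation to at most $C\sqrt b\,\ell^{11}$. The initial estimates add $\sum_hF_h(b)$.

Let $\mathcal G_n'$ be the event that $\mathcal G_n$ holds and $\|\hat\theta_h(n)\|\ge b$ for every new $h$. By the above and Lemmas 7 and 8, we can fix $b=\ell^{-C}$ so that

$$\mathbb P\Big[\bigcap_{n\le N}\mathcal G_n'\Big]\ge0.9.\tag{12}$$

*Step 2: openings are rare.* An *opening* $\mathcal O_n$ occurs if every candidate in the reduced market has $\hat q_i\le b$. On $\mathcal G_n'$, a member of a new group has $\hat q_i\le b$ with probability at most

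$$\bar\nu=\max_h\Phi\big((1+\|\mu_h\|)/\sigma_h\big)<1.$$

Let $p_0=1/(40|G|t_0)$, and call $h$ *large* if $\bar\nu^{K_h}\le p_0$. Every other group has $K_h\le C\log(1/p_0)$, and hence $\nu_h^{-K_h}\le\ell^C$.

First suppose that $\mathcal G_n'$ holds and some large group $h$ is new. Let $p$ be the conditional probability that all candidates of established groups have $\hat q_i\le b$. If this happens and a member of $h$ exceeds $b$, then a new group is hired. By conditional independence,

$$\mathbb P_n[\mathcal O_n]\le pp_0,\qquad \mathbb P_n[\mathcal H_n]\ge p(1-p_0).$$

So $\mathbb P_n[\mathcal O_n]\le2p_0\mathbb P_n[\mathcal H_n]$. The expected number of openings in all such rounds is at most $2p_0|G|t_0=1/20$.

Next suppose that $\mathcal G_n$ holds and all large groups are established. Apply (9) to $\min\{K_h,\lceil\log N/\log(1/\nu_h)\rceil\}\le C\ell$ candidates of each large group $h$. This gives

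$$\mathbb P_n[\mathcal O_n]\le C\prod_{h\text{ large}}\max\{\nu_h^{K_h},1/N\}\le\frac{\ell^{C_0}}{\min\{N,T_g\}}\tag{13}$$

for a constant $C_0>0$. Let $n_1=\lfloor\min\{N,T_g\}/(20\ell^{C_0})\rfloor$. By (12) and the two cases, with probability at least $0.8$ there is no opening in the first $n_1$ rounds.

*Step 3: exclusion is costly.* Let $\tau$ be the first round in which the actual market hires from $g$. Suppose that there is no opening in the first $n_1$ rounds, that $\|\hat\theta_g(1)\|\le b/L$, and that all candidates of $g$ have $\|x_i\|\le L$. Then $\tau>n_1$. These three events are independent, and $F_g(b/L)\ge\ell^{-C}$ by Lemma 7. Hence

$$\mathbb E[\min\{\tau,N\}]\ge(n_1+1)\,\mathbb P[\tau>n_1]\ge\ell^{-C}\min\{N,T_g\}.$$

Count the rounds $n\le\min\{\tau,N\}$ in which a member of $g$ leads by more than $\ell^{-1/2}$. The event $\{\tau\ge n\}$ is determined before round $n$, so the expected count is $H_g(\ell^{-1/2})\,\mathbb E[\min\{\tau,N\}]$. All but at most one of these rounds have regret at least $\ell^{-1/2}$. By (5),

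$$1+\mathbb E[\mathrm{Reg}^{\mathrm{LF}}(N)]\ge\ell^{-C}\pi_g\min\{N,T_g\}.$$

Averaging over $g$ completes the proof. ∎

### B.2 Proof of Theorem 3

Here $\log N\le\ell\le2\log N$. We work in the reduced market that contains only group 1, so $N_1(n)=n-1$. Let $M(n)$ and $\hat M(n)$ be the largest true and estimated expected skills in its round $n$. The variables $M(n)$ are independent with distribution function $\Psi$.

Put $v=\hat\theta_2(1)$. Group 2 *wins* round $n$ if one of its candidates has $x_i'v>\hat M(n)$. Almost surely, group 2 is perpetually underestimated exactly when it never wins.

**Part (a).** The upper bound is trivial if $T_2>N$. Otherwise, the argument for (11) shows that on $\mathcal G_n$ group 2 wins each round $n>t_0$ with conditional probability at least $c/T_2$. Thus $P_N\le(1-c/T_2)^{N-t_0}+C/N$. This proves the upper bound and the necessity of $N/T_2=O(\log\log N)$.

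Conversely, that condition implies $K_1\ge c\ell$, so group 1 is large in the sense of Appendix B.1. With probability at least $0.8$, there is no opening in the first $t_0$ rounds. In each later round, the first inequality in (13) gives $\mathbb P_n[\mathcal O_n\cap\mathcal G_n]\le C/\min\{N,T_2\}$. The probability of no opening at all is therefore at least

$$0.8\big(1-C/\min\{N,T_2\}\big)^N-C/N\ge\ell^{-C}.$$

As in Step 3 above, $P_N\ge\frac12F_2(b/L)\,\ell^{-C}=\tilde\Omega(1)$.

**Part (b).** Fix $\varepsilon\in(0,1/2)$ and take $N$ large. Put

$$B=\ell^{2/\varepsilon},\qquad s_\pm=\Psi^{-1}(B^{\pm1}/N),\qquad \rho=\sigma_2r_N.$$

*Step 1: the radius.* The function $f(s)=-\log(-K_1^{-1}\log\Psi(s))$ does not depend on $N$. By the normal tail asymptotics, $c(1+s)\le f'(s)\le C(1+s)$ for $s\ge0$. Direct calculation gives

$$f(s_\pm)-f(0)=\log(K_1/K^*)+O(\log\ell/\ell).$$

By hypothesis, the first term divided by $\log\ell/\ell$ tends to infinity. So $s_-\ge c/\ell$, and

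$$c(s_+-s_-)(1+s_-)\le f(s_+)-f(s_-)=o\big(f(s_-)-f(0)\big)=o\big(s_-(1+s_-)\big).$$

Taking $j=N/2$ for the upper bound on $r_N$, we obtain

$$s_+/s_-\to1,\qquad c\,\ell^{-3/2}\le r_N\le C\sqrt{\log K_1/\ell}.\tag{14}$$

Let $n_0=\lceil\ell^7\rceil$. By (8) and (14),

$$|\hat M(n)-M(n)|\le\rho/4\quad\text{on }\mathcal G,\text{ for }n_0<n\le N.\tag{15}$$

Given $v$, the best estimated skill in group 2 is $\mu_2'v+\sigma_2\|v\|Z_n$. Each $Z_n$ is the maximum of $K_2$ independent standard normal variables, and the $Z_n$ are independent of each other and of the reduced market. Put $\bar\mu=\|\mu_2\|/\sigma_2$.

*Step 2: a large estimate wins.* Suppose that $\|v\|\ge(1+\varepsilon)^2r_N$. By (14), raising $j$ from a value in $(1,B)$ to $B$ increases the ratio defining $r_N$ by a factor of at most $1+o(1)$. So there is $j\in[B,N)$ with

$$\Psi^{-1}(j/N)\le(1+\varepsilon)\rho z,\qquad z=\sqrt{2\log(jK_2)}.$$

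By (15), on $\mathcal G$ group 2 wins any round $n>n_0$ in which

$$M(n)\le\Psi^{-1}(j/N)\quad\text{and}\quad Z_n\ge\bar\mu+1+z/(1+\varepsilon).\tag{16}$$

We have $z\to\infty$ and $(1+\varepsilon)^{-2}<1-\varepsilon$. A standard normal variable therefore exceeds the last level with probability at least $(jK_2)^{-(1-\varepsilon)}$. Since $1-(1-p)^{K_2}\ge\frac12\min\{1,K_2p\}$, the event (16) has probability at least $j^\varepsilon/(2N)\ge\ell^2/(2N)$. These events are independent across rounds. Given $v$, group 2 thus never wins with probability at most $C/N$.

*Step 3: a small estimate loses the late rounds.* Suppose that $\|v\|\le(1-\varepsilon)^2r_N$, and put $\zeta_n=1+\max\{Z_n+\bar\mu,0\}$. By (15), on $\mathcal G$ a win in a round $n>n_0$ requires $M(n)\le(1-\varepsilon)^2\rho\zeta_n$. The probability of any such win is at most

$$C/N+\mathbb E\big[N\Psi((1-\varepsilon)^2\rho\zeta_1)\big].\tag{17}$$

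For every $z>0$, the definition of $r_N$, applied with $j=N\Psi(\rho z)$ when this exceeds 1, gives

$$N\Psi(\rho z)\le\max\{1,e^{z^2/2}/K_2\}.$$

Hence $W=N\Psi((1-\varepsilon)\rho\zeta_1)$ satisfies

$$\mathbb E[W^{1+\varepsilon}]\le1+K_2^{-1}\,\mathbb E\big[e^{(1+\varepsilon)(1-\varepsilon)^2\zeta_1^2/2}\big]\le C_\varepsilon.$$

For the last inequality, bound the maximum over $K_2$ candidates by the sum, and note that $(1+\varepsilon)(1-\varepsilon)^2<1$.

If $W\le B$, then $(1-\varepsilon)^2\rho\zeta_1\le(1-\varepsilon)s_+\le s_-$, so the integrand in (17) is at most $1/B$. Otherwise it is at most $W$. Therefore (17) is at most $C/N+1/B+C_\varepsilon B^{-\varepsilon}=o(1)$.

*Step 4: a small estimate loses the early rounds.* Keep $\|v\|\le r_N$. With probability $1-o(1)$, uniformly in $v$, all estimated skills of group 2 in the first $n_0$ rounds are at most

$$Cr_N\sqrt{\log(n_0K_2)}=o(\sqrt{\log K_1}).$$

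Here we used (14) and $K_2=N^{o(1)}$.

The maximum of $K_1$ independent standard normal variables is below $\sqrt{\log K_1}$ with probability at most $\exp(-K_1^{1/3})$, and $n_0\le CK_1^7$. So with probability $1-o(1)$, we have $\hat M(n)\ge c\|\hat\theta_1(n)\|\sqrt{\log K_1}$ for all $n\le n_0$. It remains to show that $\min_{n\le n_0}\|\hat\theta_1(n)\|$ is bounded away from zero in probability.

Apply Lemma 8 and (8) with $(n_0,K_1)$ in place of $(N,K)$. With probability $1-o(1)$, all characteristics of group 1 up to round $n_0$ have norm $O(\sqrt{\log K_1})$, and $\|\hat\theta_1(n)\|\ge\|\theta_1\|/2$ for $n_2<n\le n_0$, where $n_2=\lceil C(\log K_1)^5\rceil$.

Let $x$ be the characteristics of the first hire. For $2\le n\le n_2$ we have $\bar V_1(n)\succeq xx'$. Lemma 5 with $\delta=1/n_2$ then gives, with probability $1-o(1)$ and for all these $n$,

$$|x'(\hat\theta_1(n)-\theta_1)|\le C\sqrt{\log\log K_1}.$$

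The first hire maximizes $u'x_i$, where $u=\hat\theta_1(1)/\|\hat\theta_1(1)\|$. Thus $x=\sigma_1\sqrt{2\log K_1}\,u+O_{\mathbb P}(1)$, and

$$\min_{2\le n\le n_2}\|\hat\theta_1(n)\|\ge\min_{2\le n\le n_2}\frac{|x'\hat\theta_1(n)|}{\|x\|}\ge|u'\theta_1|-o_{\mathbb P}(1).$$

The law of $\hat\theta_1(1)$ does not depend on $N$. Moreover, $u'\theta_1\ne0$ almost surely. Indeed, given the initial design $X$, the variable $\theta_1'\hat\theta_1(1)$ is normal with variance $\sigma_\epsilon^2\|(XX'+\lambda I)^{-1}X\theta_1\|^2>0$. This proves the required lower bound.

*Step 5: conclusion.* Integrating Steps 2–4 over $v$ gives

$$(1-o(1))\,F_2\big((1-\varepsilon)^2r_N\big)\le P_N\le F_2\big((1+\varepsilon)^2r_N\big)+C/N.$$

By (14), $r_N$ is bounded and $F_2(r_N)\ge\ell^{-C}$. By Lemma 7, $F_2((1\pm\varepsilon)^2r)/F_2(r)\to1$ as $\varepsilon\to0$, uniformly over bounded $r>0$. Let $N\to\infty$ and then $\varepsilon\to0$.

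**Part (c).** Substituting $j=N^u$ gives

$$r_N\sqrt{\log N}=\inf_{0<u<1}\frac{\mu_1'\theta_1+\sigma_1\|\theta_1\|\Phi^{-1}(e^{-(1-u)(\log N)/K_1})}{\sigma_2\sqrt{2(u+\log K_2/\log N)}}.$$

If $K_1/\log N\to\kappa$, the ratio converges locally uniformly to the one defining $\gamma$. Its numerator is increasing in $u$ and bounded away from zero. For large $N$, the ratio is thus arbitrarily large in sufficiently small neighborhoods of both endpoints. Hence $r_N\sqrt{\log N}\to\gamma$, and Lemma 7 gives the formula.

If $K_1=N^{\alpha+o(1)}$, both $\Psi^{-1}(1/N)$ and $\Psi^{-1}(1/2)$ are asymptotic to $\sigma_1\|\theta_1\|\sqrt{2\alpha\log N}$. Hence $r_N\to\sqrt\alpha\,\sigma_1\|\theta_1\|/\sigma_2$. ∎

### B.3 Proof of Theorem 4

On $\mathcal G_n$ we have $|\hat q_i-q_i|\le w_i$. Whether or not $i$ is subsidized, it follows that

$$J_i\ge\max\big\{\hat q_i,\ q_i-a\|\hat\theta_{g(i)}\|\big\}.\tag{18}$$

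*Step 1: there are few subsidized hires.* Let $\omega=1/(1+L/a)\ge c/\sqrt\ell$. Call a hire *informative* if $w_\iota>\omega$. On $\mathcal G_n$, an informative hire from $g$ multiplies $\det\bar V_g$ by

$$1+\|x_\iota\|^2_{\bar V_g^{-1}}\ge1+c/\ell^2.$$

Since $\log\det(\bar V_g/\lambda)\le C\ell$ on $\mathcal G_n$, there are at most $C\ell^3$ informative hires in rounds where $\mathcal G_n$ holds.

Consider a candidate $i$ with $a\|\hat\theta_{g(i)}\|<\omega$. On $\mathcal X_n$,

$$w_i\le\omega\quad\Longrightarrow\quad J_i\le L\omega/a+\omega=1.\tag{19}$$

So if $\mathcal X_n$ holds and $i$ is a subsidized hire that is not informative, then

$$\mathcal J_i=\Big\{a\|\hat\theta_{g(i)}\|<\omega,\ \max_{j\ne i}J_j\le1\Big\}$$

occurs. This event does not depend on $x_i$, and $\mathbb P[q_i>2]\ge c$. On $\mathcal G_n\cap\mathcal J_i\cap\{q_i>2\}$, inequality (18) gives $J_i>1$. Then $i$ is hired, and by (19) the hire is informative unless $\mathcal X_n$ fails. Hires of different candidates are disjoint events, so on $\mathcal G_n$,

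$$c\sum_i\mathbb P_n[\mathcal J_i]\le\mathbb P_n[\text{the hire is informative}]+N^{-2}.$$

The expected number of subsidized hires in rounds where $\mathcal G_n$ holds is therefore at most $C\ell^3$. On $\mathcal G$, each costs at most $\beta_gL/\sqrt\lambda\le C\ell$. This proves the budget bound. All other hires are unassisted, so also

$$Y\le|G|t_0+C\ell^3\le C\ell^5.$$

*Step 2: new groups do not wait long.* Suppose that $\mathcal G_n$ holds and $g$ is new. Let $M_g$ and $M_{-g}$ be the largest $q_i$ inside and outside $g$. On $\mathcal X_n$, all candidates of established groups have index at most $M_{-g}+1$.

If $\|\hat\theta_g\|\le\|\theta_g\|$, then (18) shows that the best index in $g$ is at least $M_g-C$. Otherwise it is at least $\|\hat\theta_g\|(\sigma_gZ-\|\mu_g\|)$, where $Z$ is a maximum of $K_g$ independent standard normal variables and is independent of $M_{-g}$. When this quantity is positive, it is at least $\|\theta_g\|(\sigma_gZ-\|\mu_g\|)$, which has the law of $M_g$ minus a constant. In both cases,

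$$\mathbb P_n[\mathcal H_n]+N^{-2}\ge\mathbb P\big[M_g>\max\{M_{-g},0\}+C\big]\ge\mathbb P[M_g>C]\;\mathbb P[M_g>M_{-g}+C].$$

For the second inequality, condition on $M_{-g}$ and bound the minimum of two probabilities below by their product.

The right side is at least $cH_g(C)\ge\pi_ge^{-C\sqrt{\log K}}$, by (4). Summing over rounds gives

$$\pi_gD_g\le e^{C\sqrt{\log K}}(Y+1).$$

The regret bound now follows from Lemma 9. ∎
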